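# The price of multiple filters in graph-based nearest neighbor search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edges a graph index needs for nearest neighbor search with multiple filters (MultiFilterANN). Each of $n$ points carries labels from $[m]$, and a query asks for a close point that has up to $k$ given labels. Keeping every filter connected can take $\Omega(n^2)$ edges. This has motivated a search that may pass through points missing up to $\tau$ of the query's labels. We determine what this relaxation saves, for all constants $k>\tau\ge0$:

- A navigable graph needs $\min\{n^2,n^{3/2}m^{(k-\tau)/2}\}$ edges in the worst case, up to a factor $n^{o(1)}$, already in Euclidean dimension $O(\log n)$. If labels are independent of vectors, the exponent of $m$ drops to exactly $(k-\tau)/4$.
- Merely reaching every valid point takes $\tilde\Theta(\min\{n^2,nm^{(k-\tau)/2}\})$ edges. In bounded doubling dimension, we give a $(1+\varepsilon)$-approximate index of essentially this size.
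- If greedy search must answer every query from every valid start, then building one graph per filter is essentially optimal, even in the plane and with any penalty.

Our main lower bound is built from ellipsoids and hyperplanes that are tangent at lattice points.

## 1 Introduction

Vector search often comes with hard constraints, such as keywords that a returned document must contain. A graph index can support such filters by overlaying one graph per filter. However, $m$ labels give about $m^k$ conjunctions of $k$ labels, so one would like different filters to share their edges.

Anonymous (n.d.), which we call [MF], showed that sharing has limits. With $m=O(\log n)$ labels, a graph in which every filter induces a connected subgraph can need $\Omega(n^2)$ edges ([MF], Lemma 5.2). Its authors respond with *PenaltyGreedySearch*. This search may use points that miss up to $\tau$ query labels, and charges a penalty $\lambda$ for each missing label. It performs well in their experiments, but their lower bound no longer applies to it. Two questions arise:

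- As a function of $n$, $m$ and $k$, how well can filters share edges?
- How many edges does the threshold $\tau$ save?

**Our Contributions.** We answer both questions for four kinds of guarantee. The table gives the optimal worst-case size for constants $k>\tau\ge0$, with every entry capped at $n^2$.

| Guarantee | No labels | With labels | Theorem |
|---|---|---|---|
| Greedy search finds every valid data point | $n^{3/2}$ | $n^{3/2}m^{(k-\tau)/2}$ | 4.1 |
| The same, with labels independent of vectors | $n^{3/2}$ | $n^{3/2}m^{(k-\tau)/4}$ | 4.2 |
| Every valid point is reachable | $n$ | $nm^{(k-\tau)/2}$ | 5.1 |
| Greedy search approximates every query from every valid start (bounded doubling dimension) | $n$ | $nm^k$ | 5.3 |

The first row is tight up to $n^{o(1)}$. The others are tight up to factors polylogarithmic in $n$ and the aspect ratio. Our main result is the lower bound in the first row. In addition:

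- We show that the quadratic bound of [MF] sets in at $m=(2+o(1))\log_2n$ labels (Corollary 5.2).
- We match the third row with an index for approximate search in bounded doubling dimension (Theorem 6.1).

## 2 Preliminaries

The dataset $X$ consists of $n$ distinct points in Euclidean space, and each $x\in X$ has labels $S_x\subseteq[m]$. A query is a vector $q$ together with a *filter* $Q\subseteq[m]$, where $|Q|\le k$. A point $x$ is *valid* if $Q\subseteq S_x$ and *admissible* if $|Q\setminus S_x|\le\tau$. We write $X_Q$ for the set of valid points. A *$c$-approximate answer* is a valid point whose distance to $q$ is at most $c$ times that of the closest valid point.

Unless stated otherwise, $k>\tau\ge0$ are constants, $m\ge\max\{k,2\}$, and asymptotic notation may depend on $k$. We put
$$j=k-\tau,\qquad M=\sum_{i\le j}\binom mi=\Theta(m^j).$$

**The search.** Following Section 6.1 of [MF], the score of $x$ is $\|q-x\|^2+\lambda|Q\setminus S_x|$, for a fixed $\lambda\ge0$. The search runs on a directed graph on $X$ and keeps a list, initially holding the start. Each step visits the unvisited list element of lowest score, inserts its admissible out-neighbors, and keeps the $L$ lowest scores. Once the whole list is visited, its best valid point is returned. We call the case $L=1$ *greedy search*.

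**Definition 2.1 (Navigability).** *A graph is $(k,\tau)$-navigable if, for every filter, every valid $t$ and every admissible $s\ne t$, the point $s$ has an admissible out-neighbor $z$ with $\|z-t\|<\|s-t\|$.*

As usual for navigability, we assume that pairwise distances are distinct. On a navigable graph, greedy search with $\lambda=0$ and $q=t$ finds $t$. Our lower bounds use the condition only for valid $s$. For such $s$ it is necessary for greedy search with any $\lambda$ and any finite approximation factor.

**Definition 2.2 (Connected index).** *An index is a graph $(X,E)$ together with a nonempty list $\mathsf{Ent}(Q)$ of admissible starts for each filter with $X_Q\neq\emptyset$. Its size is $|E|+\sum_Q(|\mathsf{Ent}(Q)|-1)$. It is $(k,\tau)$-connected if, for every filter, every valid point is reachable from $\mathsf{Ent}(Q)$ through admissible points.*

Thus one start per filter is free. Connectivity is necessary for correct search from these starts, whatever $L$ and $\lambda$ are. We require admissible starts because an unrestricted start could link to all of $X$, turning the search into a linear scan.

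Finally, $X$ has *doubling dimension* $D\ge1$ if each of its balls is covered by $2^D$ balls of half the radius. We write $\Delta\ge2$ for a bound on its *aspect ratio*, the largest pairwise distance divided by the smallest.

## 3 Related Work

Graph indices for filters include Filtered-DiskANN (Gollapudi et al., 2023), ACORN (Patel et al., 2024) and JAG (Xu et al., 2026). Engels et al. (2024) prove guarantees for interval filters. For conjunctions of labels, the only earlier size lower bound we know is Lemma 5.2 of [MF], which has $\tau=0$ and unbounded $k$. A graph in which prescribed subsets are connected is known as a hypergraph support (see Buchin et al., 2011). Our upper bound for supports, Lemma B.1, is elementary and may be folklore.

Without labels, Diwan et al. (2024) showed that navigability takes $\tilde\Theta(n^{3/2})$ edges in the worst case. Our navigability lower bounds follow their plan of finding near neighborhoods with small overlaps. Conway et al. (2025) obtained $O(n^{3/2})$ edges using a partition into cliques, and our navigability upper bounds extend their construction. For doubling metrics, see Indyk & Xu (2023) and Lu & Tao (2025). Daliri et al. (2026) prove query time lower bounds for unfiltered graph search.

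The use of convexity to force unique intersections goes back to Behrend (1946). It underlies the graphs with many induced matchings of Ruzsa & Szemerédi (1978) and Alon et al. (2012). We need polynomially many almost independent systems of such matchings on one common graph, which we obtain by varying the quadratic form. We also use graphs of polynomials as sets with small intersections (Kautz & Singleton, 1964), and a variant of the density nets of Chan et al. (2006).

## 4 Theoretical Analysis of Navigability

**Summary of the unfiltered approach.** Conway et al. split $X$ into cliques of size $\gamma$. For each target $t$, the member of each clique closest to $t$ gets an edge to $t$. This costs $n\gamma+n^2/\gamma$ edges.

**Adapting to filters.** All filters can share the cliques, but each filter may need its own edges into $t$. The cost becomes $n\gamma+Mn^2/\gamma$, which balances at about $n^{3/2}\sqrt M$. This seems wasteful, since it never reuses an edge into $t$. Nevertheless, it is optimal.

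**Theorem 4.1.** (Main guarantee for navigability) *Every labeled dataset has a $(k,\tau)$-navigable graph with at most $2n^{3/2}\sqrt M$ edges. Conversely, for all large $n$ and all $m$, there is a labeled dataset in $\mathbb R^{O(\log n)}$ on which every $(k,\tau)$-navigable graph has at least*
$$n^{-o(1)}\cdot\min\{n^2,\;n^{3/2}m^{(k-\tau)/2}\}$$
*edges. The $o(1)$ is uniform in $m$.*

The difficulty is to make labels common while nearby points agree on only one filter. In our construction, labels are lattice points. A target holds the labels on a hyperplane, and a source holds the labels on an ellipsoid. We place the two close together only when they are tangent, so that they share at most one label. Running $k$ copies of this construction along a polynomial code handles $k$ and $\tau$.

Some correlation between labels and vectors is necessary for such a bound.

**Theorem 4.2.** (Guarantee for independent labels) *Fix any vectors, and draw the sets $S_x$ independently from any common distribution. The sparsest $(k,\tau)$-navigable graph has at most $4n^{3/2}M^{1/4}$ edges in expectation. For some vectors and some distribution, the expectation is*
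$$\Omega\big(\min\{n^2,\;n^{3/2}m^{(k-\tau)/4}\}/\log^jn\big).$$

Both theorems are proved in Appendix A.

**Lesson 1:** Correlation between labels and vectors can square the overhead of filtering.

## 5 Motivating Our Algorithm by Studying Two Obstacles

We now ask what a larger list, or low-dimensional data, can save. Proofs are in Appendix B.

**Reachability.** A larger list removes the need for navigability, but the search must still be able to reach its answer.

**Theorem 5.1.** *Every labeled dataset has a $(k,\tau)$-connected index of size $O(nm^{(k-\tau)/2})$. Conversely, any $n\ge2$ vectors can be labeled so that every such index has size*
$$\Omega\big(\min\{n^2,\;nm^{(k-\tau)/2}\}/(1+\log_mn)^j\big).$$

The bounds agree up to a constant when $m\ge n^{\Omega(1)}$. The same ideas locate the threshold in Lemma 5.2 of [MF].

**Corollary 5.2.** *Let $k=m$ and $\tau=0$. Then $4n2^{m/2}$ edges suffice to make every $X_Q$ induce a connected subgraph. For some $m=2\log_2n+O(\log\log n)$, there is a dataset that requires $\lfloor n^2/4\rfloor$ edges.*

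**Lesson 2:** In the worst case, tolerating $\tau$ missing labels saves about as many edges as shortening the filters by $\tau$ labels, and no more.

**Arbitrary starts.** Without labels, greedy search on a sparse graph approximates every query from every start, provided the doubling dimension is bounded (Indyk & Xu, 2023). The search of [MF] usually starts at a sampled valid point, so one may hope for a filtered analogue with shared edges. There is none.

**Theorem 5.3.** *Fix $k\ge1$ and $c>1$. For $n\geq3$, there is a labeled dataset in the plane, of aspect ratio $O(n)$, with the following property. For any $\lambda\ge0$ and any $\tau\ge0$, including $\tau\ge k$, a graph on which greedy search gives a $c$-approximate answer to every query from every valid start has $\Omega(\min\{n^2,nm^k\})$ edges.*

*Conversely, for $c=1+\varepsilon\le2$ and $\tau=0$, every dataset has such a graph with $(2/\varepsilon)^{O(D)}nm^k\log\Delta$ edges.*

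Lemma D.1 of [MF] also considers the doubling dimension of the label indicator vectors. When $k$ is unbounded, our proof gives $\Omega(n^2)$ edges even if that dimension is constant too (Remark B.2).

**Lesson 3:** For greedy search, a penalty cannot replace a well-chosen start.

## 6 Our Algorithm

Following Lesson 3, we let the start depend on $q$. Let $0<\varepsilon\le1$, $\eta=\varepsilon/100$ and $K=\lceil m^{(k+\tau)/2}\rceil$. Suppose $K<n$; the other case is simpler and is treated in Appendix C. Let $\rho(x)$ be the distance from $x$ to its $K$-th nearest other data point. The index has three parts:

- **Cells.** For each integer $i$, consider the class of points with $2^i\le\rho(x)<2^{i+1}$. Choose a maximal subset of *centers* at pairwise distances greater than $\eta2^i$. Assign each point of the class to the *cell* of a center within distance $\eta2^i$.
- **Shared edges.** For each center $y$, build the graph of Lemma B.1 on the group $\Gamma_y=\{x\in X:\|x-y\|\le\rho(y)/4\}$.
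- **Starts.** The list $\mathsf{Ent}(Q)$ holds one valid point from each cell that contains one.

A query starts at a $(1+\eta)$-approximate nearest neighbor of $q$ in $\mathsf{Ent}(Q)$. It runs the search with $\lambda=0$ and $L=K$ for at most $K$ steps, and returns the best valid point visited.

**Theorem 6.1.** *This index has size $(2/\varepsilon)^{O(D)}nm^{(k-\tau)/2}\log\Delta$, and it gives a $(1+\varepsilon)$-approximate answer whenever a valid point exists.*

By Theorem 5.1, the exponent of $m$ is optimal. For $\tau=0$, a variant answers queries with $(2/\varepsilon)^{O(D)}(m^{k/2}\log\Delta+\log n)$ distance evaluations, including the choice of the start (Remark C.1).

Our lower bounds concern size. We do not determine the optimal query time of penalty search with a large list and no threshold.

## References

N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

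Anonymous [MF]. Graph-based algorithms for nearest neighbor search with multiple filters. Manuscript under double-blind review, n.d.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

K. Buchin, M. van Kreveld, H. Meijer, B. Speckmann, and K. Verbeek. On planar supports for hypergraphs. *JGAA*, 15(4), 2011.

T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. *ESA*, 2006.

A. Conway et al. Efficiently constructing sparse navigable graphs. arXiv:2507.13296, 2025.

M. Daliri et al. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.

H. Diwan, J. Gou, C. Musco, C. Musco, and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680, 2024.

J. Engels, B. Landrum, S. Yu, L. Dhulipala, and J. Shun. Approximate nearest neighbor search with window filters. *ICML*, 2024.

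S. Gollapudi et al. Filtered-DiskANN: Graph algorithms for approximate nearest neighbor search with filters. *WWW*, 2023.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

P. Indyk and H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.

S. Lu and Y. Tao. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732, 2025.

L. Patel, P. Kraft, C. Guestrin, and M. Zaharia. ACORN: Performant and predicate-agnostic search over vector embeddings and structured data. arXiv:2403.04871, 2024.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

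H. Xu et al. JAG: Joint attribute graphs for filtered nearest neighbor search. arXiv:2602.10258, 2026.

## A Omitted Details of Section 4

### A.1 The upper bounds of Theorems 4.1 and 4.2

Partition $X$ into $\lceil n/\gamma\rceil$ groups of size at most $\gamma$, without looking at the labels, and make each group a clique. For each $t$, each group $\Gamma\not\ni t$, and each $P\subseteq S_t$ with $|P|\le j$, add an edge to $t$ from the closest point of $\Gamma\cap X_P$, if there is one.

To check navigability, take a filter $Q$, a valid $t$ and an admissible $s\ne t$. Choose $P\subseteq Q\cap S_s$ of size $\max\{|Q|-\tau,0\}\le j$. Then $s,t\in X_P$, and every point of $X_P$ is admissible. Let $z$ be the point of $X_P$ closest to $t$ in the group of $s$. If $z\ne s$, the clique edge $s\to z$ makes progress. If $z=s$, we added the edge $s\to t$.

There are at most $n(\gamma-1)+Mn^2/\gamma$ edges. Taking $\gamma=\lceil\sqrt{nM}\rceil$ gives the bound of Theorem 4.1.

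Now let the label sets be i.i.d. Fix $t$ and $\Gamma\not\ni t$, and list $\Gamma$ as $x_1,x_2,\dots$ by increasing distance to $t$. The edge $x_l\to t$ is added only if some $P$ satisfies
$$X_P\cap\{t,x_1,\dots,x_l\}=\{t,x_l\}.$$
For fixed $P$, all $\binom{l+1}2$ pairs are equally likely to be this intersection. Hence the expected number of edges from $\Gamma$ to $t$ is at most
$$\sum_{l\ge1}\min\Big\{1,\frac{2M}{l(l+1)}\Big\}\le2\sqrt{2M}\le3\sqrt M.$$
The expected total is at most $n(\gamma-1)+3\sqrt Mn^2/\gamma$. Take $\gamma=\lceil\sqrt nM^{1/4}\rceil$. ∎

### A.2 The lower bound of Theorem 4.1

Let $d=\lfloor(\log n)^{1/4}\rfloor$ and $h=\lceil d^{2/3}\rceil$. Let $H$ be a prime between $n^{4/h^2}$ and $2n^{4/h^2}$. Then $d^d$, $H^d$ and $n^{h/d}$ are all $n^{o(1)}$.

**Lemma A.1.** *For large $n$, there are $\lfloor\sqrt n\rfloor$ symmetric positive definite $d\times d$ matrices, with nonnegative integer entries and row sums at most $2dH$, such that the difference of any two has a kernel of dimension less than $h$.*

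*Proof.* Take independent matrices $dH\cdot I+B$, where $B$ is a uniformly random symmetric matrix with entries in $\{0,\dots,H-1\}$. They are positive definite by strict diagonal dominance.

Modulo $H$, the difference of two of them is a uniform symmetric matrix over $\mathbb F_H$. This distribution is invariant under congruence. So the kernel contains a fixed $h$-dimensional subspace with the same probability that the first $h$ rows vanish, namely $H^{-h(d-h)-h(h+1)/2}$. There are at most $4H^{h(d-h)}$ such subspaces. The kernel therefore has dimension at least $h$ with probability at most $4H^{-h^2/2}\le4/n^2$. Take a union bound over the at most $n/2$ pairs, and note that rank over $\mathbb R$ is at least rank modulo $H$. ∎

**Sources and targets.** Let $C,R\ge1$ be integers with $C^d\le n$ and $R^d\le\sqrt n$, to be chosen below. Put $r=R^d$ and $U=C^{dj}$. Let $\mathcal A$ consist of $r$ matrices from Lemma A.1. Let $\mathcal U$ consist of the $U$ vector-valued polynomials
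$$u(z)=\sum_{l<j}u_lz^l,\qquad u_l\in\{0,\dots,C-1\}^d.$$
Each $u\in\mathcal U$ defines a filter $Q_u=\{(i,u(i)):i\in[k]\}$. The label universe is the union of these filters, and has at most $k(k^k(C-1)+1)^d$ elements.

A *configuration* is a tuple $(A,u,v,a,b)$ with $A\in\mathcal A$, $u,v\in\mathcal U$ and $a,b\in\{0,\dots,R-1\}^d$. For $i\in[k]$ it defines two functions on $\mathbb R^d$:
$$\ell_i(x)=\langle v(i),x-u(i)\rangle,\qquad g_i(x)=\ell_i(x)+(x-u(i))^{\top}A\,(x-u(i)).$$
Its *target* and its *source* are the tuples
$$t=(a,b,\ell_1,\dots,\ell_k),\qquad s=(A,c,g_1,\dots,g_k),\quad\text{where }c=a+Ab.$$
We create one data point for each distinct target and each distinct source. A target has the label $(i,x)$ if $\ell_i(x)=0$, and a source has it if $g_i(x)=0$. In particular, both points of a configuration are valid for $Q_u$.

**Counting the points.** The linear part of $g_i$ is $\langle w(i),x\rangle$, where $w=v-2Au$ is a polynomial of degree less than $j$. The constant terms of $\ell_i$ and $g_i$ are integers of absolute value $O(d^2HC^2)$, which is $n^{o(1)}$ since $C\le n^{1/d}$.

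A target is determined by $a,b,v$ and $k$ constant terms. So there are at most $r^2Un^{o(1)}$ targets. A source is determined by $A,c,w$ and $k$ constant terms. So there are at most
$$r\,(3dHR)^d\,(5dHC)^{dj}\,n^{o(1)}=r^2Un^{o(1)}$$
sources. In total there are at most $\beta r^2U$ points, where $1\le\beta=n^{o(1)}$ depends only on $n$ and $k$.

Choose the largest $C$ such that $k(k^k(C-1)+1)^d\le m$ and $\beta C^{dj}\le n$. The value $C=1$ qualifies for large $n$. Then choose the largest $R$ such that $\beta R^{2d}U\le n$. These choices satisfy $C^d\le n$ and $R^d\le\sqrt n$. By maximality, and since $2^{O(d)}=n^{o(1)}$,
$$U\ge n^{-o(1)}\min\{m^j,n\},\qquad r^2U\ge n^{1-o(1)}.$$
The number of configurations is therefore
$$r^3U^2=(r^2U)^{3/2}U^{1/2}\ge n^{-o(1)}\min\{n^{3/2}m^{j/2},n^2\}.\tag{1}$$

**The vectors.** For any source $s=(A,c,g_1,\dots,g_k)$ and any target $t=(a,b,\ell_1,\dots,\ell_k)$, define
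$$\Phi(s,t)=\|c-a-Ab\|^2+\sum_{i=1}^k\Big(\min_{x\in\mathbb R^d}\big(g_i(x)-\ell_i(x)\big)\Big)^2.$$
Say that $s$ *touches* $t$ if $\Phi(s,t)=0$. The source of a configuration touches its target.

**Lemma A.2.** *The points can be placed in $\mathbb R^{O(\log n)}$ so that, for every target $t$, the sources touching $t$ are closer to $t$ than all other sources and all other targets.*

*Proof.* We have $\min_x(x^\top Ax+\langle y,x\rangle+y_0)=y_0-\frac14y^\top A^{-1}y$. So for fixed $s$, the function $\Phi(s,t)$ is a polynomial of degree at most four in the $2d+k(d+1)$ numbers describing $t$. Let $\varphi(s)$ be its vector of coefficients and $\psi(t)$ the corresponding vector of monomials. These have dimension $O(d^4)=O(\log n)$. Scale all of them by one positive factor so that their norms are at most $0.1$. Then $\langle\varphi(s),\psi(t)\rangle$ is a fixed positive multiple of $\Phi(s,t)$.

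Choose unit vectors $z_t\in\mathbb R^{O(\log n)}$ at pairwise distances at least $1.2$; normalized random sign vectors suffice. Place
$$s\ \text{ at }\ \Big(-\varphi(s),\sqrt{0.01-\|\varphi(s)\|^2},\,0\Big),\qquad t\ \text{ at }\ \big(\psi(t),\,0,\,z_t\big).$$
Then
$$\|s-t\|^2=1.01+\|\psi(t)\|^2+2\langle\varphi(s),\psi(t)\rangle\le1.04.$$
For fixed $t$ this increases strictly with $\Phi(s,t)$. Distinct targets are at squared distance at least $1.44$. ∎

Add distant unlabeled points until there are $n$ points. Perturb all points slightly so that they, and their pairwise distances, are distinct. The strict inequalities of Lemma A.2 survive.

**Counting the edges.** Fix a $(k,\tau)$-navigable graph. Consider a configuration $(A,u,v,a,b)$ with source $s$ and target $t$. There is an edge from $s$ to a point that is admissible for $Q_u$ and closer to $t$. By Lemma A.2, this point is either $t$ or a source $s'\ne s$ that touches $t$. Charge the configuration to this edge.

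**Lemma A.3.** *Every edge is charged at most $n^{h/d}$ times.*

*Proof.* An edge $s\to t$ determines the configuration. Indeed, $s$ gives $A$, the target gives $a,b,v$, and $u(i)$ is the unique minimizer of $g_i-\ell_i$.

Now suppose $(A,u,v,a,b)$ is charged to an edge $s\to s'$, where $s'=(A',c',g_1',\dots,g_k')$. Let $w'$ be the polynomial of degree less than $j$ giving the linear parts of the $g_i'$. Since $s'$ touches $t$, we have $c'=a+A'b$, and each $g_i'-\ell_i$ has minimum zero.

Since $s'$ is admissible for $Q_u$, we have $g_i'(u(i))=0=\ell_i(u(i))$ for at least $j$ values of $i$. For these values, $u(i)$ minimizes $g_i'-\ell_i$, so the gradient vanishes there:
$$2A'u(i)+w'(i)-v(i)=0.$$
The left side is a polynomial in $i$ of degree less than $j$, so it vanishes identically. Thus $u(i)$ minimizes $g_i'-\ell_i$ for every $i\in[k]$, and
$$g_i'(x)=\ell_i(x)+(x-u(i))^\top A'(x-u(i)).$$
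In other words, $s'$ is the source of the configuration $(A',u,v,a,b)$. As $s'\ne s$, we get $A'\ne A$. Moreover,
$$(A-A')\,b=c-c',\qquad 2(A-A')\,u_l=w_l'-w_l\quad(0\le l<j).$$

The matrices and the right sides depend only on the edge. By Lemma A.1, each of $b,u_0,\dots,u_{j-1}$ lies in a fixed affine subspace of dimension less than $h$. Such a subspace projects injectively onto some set of fewer than $h$ coordinates. So there are at most $(RC^j)^h=(rU)^{h/d}\le n^{h/d}$ choices of $(b,u)$. Finally, $a=c-Ab$ and $v=w+2Au$ are determined. ∎

Dividing (1) by $n^{h/d}=n^{o(1)}$ proves Theorem 4.1. ∎

### A.3 The lower bound of Theorem 4.2

Take $k$ disjoint blocks of $m_0=\lfloor m/k\rfloor$ labels. Give each point each of these labels independently with probability $p=m_0^{-1/2}$.

Independently, draw a uniform $\xi_{xy}\in[0,1]$ for each unordered pair of points. The matrix with unit diagonal and off-diagonal entries $-\xi_{xy}/(2n)$ is positive definite. It is therefore the Gram matrix of vectors with $\|x-y\|^2=2+\xi_{xy}/n$. Call $x$ and $y$ *close* if $\xi_{xy}\le\theta$, where $\theta=\min\{1,(np^j)^{-1/2}\}$.

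Call an ordered pair $(s,t)$ a *demand* if its points are close and share a label in every block. The expected number of demands is at least $n(n-1)\theta2^{-k}$. For each demand, form a filter from one shared label per block. Navigability requires an edge $s\to z$ such that either $z=t$, or
$$t\text{ is close to both }s\text{ and }z,\quad\text{and}\quad|S_s\cap S_z\cap S_t|\ge j.\tag{2}$$

Fix $s\ne z$. The variable $|S_s\cap S_z|$ is binomial with mean $k$. So it is at most a suitable $\sigma=\Theta(\log n)$ with probability $1-n^{-5}$. Condition on such $S_s$ and $S_z$. The points $t\notin\{s,z\}$ then satisfy (2) independently, each with probability at most $\theta^2(\sigma p)^j\le\sigma^j/n$. By a Chernoff bound, at most $6\sigma^j$ of them do so, with probability $1-n^{-5}$.

Hence, outside an event of probability $O(n^{-3})$, every possible edge serves $O(\log^jn)$ demands. That event contributes $O(1/n)$ to the expected number of demands. The sparsest graph thus has $\Omega(n^2\theta/\log^jn)$ edges in expectation, and $n^2\theta=\Theta(\min\{n^2,n^{3/2}m^{j/4}\})$. By averaging, the bound holds for some fixed choice of vectors with distinct distances. ∎

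## B Omitted Proofs of Section 5

**Lemma B.1.** *For any $j$, constant or not, every $Y\subseteq X$ has a graph with at most $4|Y|\sqrt M$ edges in which $Y\cap X_P$ induces a strongly connected subgraph whenever $|P|\le j$.*

*Proof.* Order $Y$ arbitrarily. For each $P$, join consecutive points of $Y\cap X_P$ in both directions. At most $|Y|\sqrt M$ pairs have positions differing by at most $\sqrt M$. Each of the $M$ sets $P$ contributes at most $|Y|/\sqrt M$ other pairs. ∎

**Proof of Theorem 5.1.** For the upper bound, apply Lemma B.1 to $X$ and give each filter one valid start. Any $P\subseteq Q$ of size $\max\{|Q|-\tau,0\}$ has $X_Q\subseteq X_P$, and all of $X_P$ is admissible.

For the lower bound, let $p$ be the largest prime with $k\le p\le\min\{\sqrt{m/k},(n/2)^{1/j}\}$. If none exists, then $\min\{n,m^{j/2}\}=O(1)$, and the empty filter already forces size $n-1$. Otherwise, Bertrand's postulate gives $p^j=\Omega(\min\{n,m^{j/2}\})$.

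Put $T=\lfloor n/(2p^j)\rfloor$ and $\sigma=1+\lceil\log_pT\rceil$. Either $T=O(1)$ or $\log p=\Omega(\log m)$, so $\sigma=O(1+\log_mn)$. Choose $T$ distinct polynomials $F$ over $\mathbb F_p$, of degree at most $\sigma$, with zero constant and linear terms.

Use the labels $[k]\times\mathbb F_p^2$. For each chosen $F$, each $b\in\{0,1\}$ and each polynomial $f$ of degree less than $j$, give one point $(F,b,f)$ the labels
$$\{(i,\;x,\;F(x)+bx+f(i)):i\in[k],\ x\in\mathbb F_p\}.$$
Leave the remaining points unlabeled.

Each of the $Tp^{2j}$ triples $(F,f,g)$ defines two points, $(F,0,f)$ and $(F,1,g)$. They share exactly one label for each $i$, at $x=f(i)-g(i)$. Let the triple's filter $Q$ consist of these $k$ labels.

First consider triples whose two points both lie in $\mathsf{Ent}(Q)$. Since $F$ and $Q$ determine $f$ and $g$, distinct triples with the same filter have disjoint pairs of points. So there are at most $\sum_Q\lfloor|\mathsf{Ent}(Q)|/2\rfloor\le\sum_Q(|\mathsf{Ent}(Q)|-1)$ such triples.

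Every other triple has a point $z\notin\mathsf{Ent}(Q)$, and hence an edge $z'\to z$ from an admissible $z'\ne z$. Charge the triple to this edge. Note that $z'$ is labeled, because $j\ge1$. If $z$ and $z'$ had the same $(F,b)$, they would share labels for at most $j-1$ values of $i$, and $z'$ would not be admissible. So for each $i$ their defining curves differ by a nonconstant polynomial, and they share at most $\sigma$ labels with first coordinate $i$.

Given the edge, $z$ determines $F$ and one of $f,g$. The filter contains $j$ labels of $S_z\cap S_{z'}$ with distinct first coordinates, and there are at most $\binom kj\sigma^j$ choices for these. They give $j$ values of $f-g$, which determine the other polynomial. So the size is at least $Tp^{2j}/(\binom kj\sigma^j)=\Omega(np^j/\sigma^j)$. ∎

**Proof of Corollary 5.2.** The upper bound is Lemma B.1 with $M=2^m$. For the lower bound, take the least $l$ with $\binom l{\lfloor l/2\rfloor}\ge\lceil n/2\rceil$, and split $m=2l$ labels into halves $A$ and $B$. Give half of the points the label sets $a\cup B$, for distinct $\lfloor l/2\rfloor$-subsets $a\subset A$. Give the others the label sets $A\cup b$, for distinct $\lfloor l/2\rfloor$-subsets $b\subset B$. The filter $a\cup b$ has exactly two valid points, and they must be adjacent. ∎

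**Proof of Theorem 5.3.** Let $N=\min\{\lfloor n/3\rfloor,\binom mk\}$ and $\delta=1/(4c)$. The dataset has three parts:

- There are $N$ *hubs*, evenly spaced on a segment of length $\delta$ starting at the origin. Their label sets are distinct $k$-subsets of $[m]$.
- There is one unlabeled point $o$, at distance $10$ from the origin.
- The remaining points, at least $n/3$ of them, are evenly spaced on the unit circle and have all labels.

We first show that $\tau=0$ or $\lambda\ge81$. The query $(o,\emptyset)$ forces some edge $z\to o$. Pick $\ell\in S_z$ and run the query $(o,\{\ell\})$ from $z$. If $\tau\ge1$ and $\lambda<81$, then $o$ is admissible and has the lowest score in $X$. The search ends at this invalid point and fails.

Now take a circle point $a$ and a hub $b$, and run the query $(\delta a,S_b)$ from $a$. The valid points are $b$ and the circle points. The distance from the query to $b$ is at most $2\delta$, and the distance to $a$ is $1-\delta>2c\delta$. So the search must leave $a$. Every other circle point is farther from the query than $a$. Every invalid point is inadmissible or has score at least $81$. Hence the edge $a\to b$ exists, which gives at least $Nn/3$ edges.

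For the converse we use a result of Indyk & Xu (2023). For every $\alpha>1$ there is a graph of out-degree $(2\alpha)^{O(D)}\log\Delta$ in which, for all $s\ne x$, some out-neighbor $z$ of $s$ has $\|z-x\|\le\|s-x\|/\alpha$. Take the union of these graphs over all sets $X_Q$, each of which has doubling dimension at most $2D$. Suppose greedy search stops at $s$, and the closest valid point is $x\ne s$. Then
$$\|s-q\|\le\|z-q\|\le\frac{\|s-q\|+\|x-q\|}{\alpha}+\|x-q\|.$$
With $\alpha=1+2/\varepsilon$, this gives $\|s-q\|\le(1+\varepsilon)\|x-q\|$. ∎

**Remark B.2.** The lower bound uses only that the hubs have distinct nonempty label sets of equal size. Take $k=N=\lfloor n/3\rfloor$ and $m=2N$, and give hub $i$ the labels $\{i,\dots,i+N-1\}$. The indicator vectors of hubs $i$ and $i'$ are at distance $\sqrt{2|i-i'|}$, and only two other label sets occur. So the label vectors have constant doubling dimension, while $\Omega(n^2)$ edges are needed.

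## C Missing Details of Section 6

**Proof of Theorem 6.1.** If $K\ge n$, use the connected index of Theorem 5.1. The list never overflows, so every valid point is visited within $n$ steps. Assume from now on that $K<n$.

*Size.* There are $O(\log\Delta)$ nonempty classes. By the doubling property, each data point is within distance $2^{i+1}$ of at most $\kappa=(2/\varepsilon)^{O(D)}$ centers of class $i$. This has two consequences.

First, $\sum_y|\Gamma_y|=O(\kappa n\log\Delta)$, so Lemma B.1 gives $O(\kappa nm^{j/2}\log\Delta)$ edges.

Second, each center of class $i$ has more than $K$ data points within distance $2^{i+1}$, so each class has at most $\kappa n/K$ centers. The lists of starts therefore have total length $O(m^k\kappa(n/K)\log\Delta)=O(\kappa nm^{j/2}\log\Delta)$.

*Correctness.* Let $x$ be a closest valid point and put $\delta=\|q-x\|$. Let $y$ be the center of its cell and put $\rho=\rho(y)$. The cell contains a member of $\mathsf{Ent}(Q)$, which lies within $2\eta\rho$ of $x$. So the start $s$ satisfies
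$$\|q-s\|\le(1+\eta)(\delta+2\eta\rho).$$
If $\delta\ge\rho/20$, this is at most $(1+\eta)(1+40\eta)\delta\le(1+\varepsilon)\delta$, and $s$ is already a good answer.

Otherwise, $\|q-y\|\le0.06\rho$ and $\|q-s\|\le0.08\rho$. Hence $s,x\in\Gamma_y$, and Lemma B.1 gives a path from $s$ to $x$ through admissible points of $\Gamma_y$. Let $Z$ be the set of data points within $0.31\rho$ of $q$. It contains $\Gamma_y$. It also lies in the open ball of radius $\rho$ around $y$, so $|Z|\le K$.

Since $\lambda=0$, the points of $Z$ have lower scores than all other points. None of them is ever dropped from a list of size $K$. Until $x$ is visited, the first unvisited point of the path is in the list, so each step visits a new point of $Z$. Thus $x$ is visited within $K$ steps. ∎

**Remark C.1.** Har-Peled & Mendel (2006) give a $(1+\eta)$-approximate nearest neighbor structure for $N$ points, with space $2^{O(D)}N$ and query time $2^{O(D)}\log N+\eta^{-O(D)}$. Building it on each list $\mathsf{Ent}(Q)$ finds the start.

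When $\tau=0$, each group has at most $K=\lceil m^{k/2}\rceil$ points, so we can make it a clique within the same size bound. (If $K\ge n$, make $X$ a clique.) The out-degree is then $O(\kappa K\log\Delta)$. By the proof above, the start or one of its valid out-neighbors is a $(1+\varepsilon)$-approximate answer. This gives the query bound stated after Theorem 6.1.
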